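# Credible Extortion by an Information Seller

Claude

*Autonomous unpublished manuscript*

**Abstract** In the freemium model of Milchtaich (2026), an information seller may profit from releasing free information that harms the buyer. He profits at least as much by only threatening to release it, provided that he can commit to the threat. This paper asks how much of this extortion revenue survives when the seller cannot commit and the buyer is fully rational. The buyer's utility is a continuous function of the posterior on a finite state space. A sale ends the interaction, and a refusal is followed with probability $\delta<1$ by another free–paid cycle.

The subgame perfect equilibrium revenues form an interval whose lower end is exactly the freemium revenue. An explicit formula gives the upper end in the two-state case. With any number of states, it gives the upper end at every prior where free information is useless in a single cycle.

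The upper end is at least $\delta/(2-\delta)$ times the extortion revenue with two states, and at least $\delta/\big(\delta+\sqrt{(1-\delta)(2-\delta)}\big)^2$ times that revenue in general. Both constants are the best possible, the second already with three states. Thus, as $\delta\to1$, the worst-case share of revenue lost for lack of commitment is asymptotically $2(1-\delta)$ with two states but $2\sqrt{1-\delta}$ with three or more.

# 1 Introduction

Public information can hurt. A seller of information can exploit this fact in two ways, both studied by Milchtaich (2026). Under *freemium*, the information seller (IS) releases a harmful signal and then sells the information buyer (IB) a second signal. Under *extortion*, he releases the harmful signal only if the IB refuses to buy. Extortion is always at least as profitable.

However, extortion rests on a threat that the IS may not want to carry out. Information cannot be taken back, and releasing it may leave him with nothing to sell. This paper asks what he can earn if, after a refusal, he does whatever is then in his interest, and the IB knows this.

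**Example 1** A broadcaster (the IB) owns the rights to a match. Its profit $u$ depends on the probability that the public assigns to the home team being the stronger one. The function is piecewise linear, with

$$u(0)=0,\qquad u(1/4)=1,\qquad u(1/2)=4,\qquad u(1)=0 .$$

The prior is $1/4$. An analyst (the IS) can publish a test that moves the posterior to $0$ or $1/2$ with equal probabilities. This raises the expected profit from $1$ to $2$, so he can charge $1$. There is no posterior at which he can charge more, so free information does not help. A commitment to reveal the truth after a refusal would let him charge $2$.

Suppose that he cannot commit, but that each refusal is followed with probability $3/4$ by another opportunity to make an offer. Revealing the truth is then not a credible threat, as it forfeits the sale. Still, the analyst can charge $3/2$, which leaves the broadcaster with $1/2$. After each refusal, he runs a public test that reveals the truth with probability $1/3$ and is otherwise inconclusive. In the latter case he repeats his demand. By refusing once, the broadcaster gets

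$$\frac14\cdot 1+\frac34\cdot\frac23\cdot\frac12=\frac12,$$

so it is willing to pay. By running the test, the analyst gets $(2/3)\cdot(3/2)=1$. This is also what he gets if he skips the test and play switches to an equilibrium with the ordinary price.

It is shown below that no equilibrium yields more than $3/2$ or less than $1$.

The paper proceeds as follows.

Section 2 sets up the game, and Section 3 relates it to earlier work.

Section 4 shows that the lowest equilibrium revenue is the freemium revenue. Section 5 uses this fact to characterize all equilibrium revenues in terms of the information leaked after refusals.

Theorem 1 in Section 6 bounds the highest revenue by an explicit formula. The bound is attained when there are two states, and also whenever free information is useless in a single cycle.

Section 7 deduces, for any number of states, an exact condition for the IS to be able to gain from free information. The condition holds at some prior if and only if the IB's utility function is not convex.

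Theorem 2 in Section 8 finds, for each number of states, the largest share of the extortion revenue that is credible for all continuous utility functions and all priors. The worst case is constructed in the Appendix.

Section 9 considers a variation in which a sale does not end the interaction.

# 2 Model

The set of states $\Omega$ is finite, and the common prior is $\mu_0\in\Delta(\Omega)$. The IB's utility from a posterior is given by a *continuous* function $u:\Delta(\Omega)\to\mathbb R$. (Without continuity, an optimal signal may fail to exist even in a single cycle.) Neither party has private information. Signaling schemes and their outcomes are public.

A signaling scheme has finitely many signals. It is described by the *split* $\tau$ that it induces, which is a random posterior whose mean is the current posterior $\mu$. Different signals may induce the same posterior. For a continuous function $g$, the concave envelope

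$$\operatorname{cav}g\,(\mu)=\max_\tau \mathbb E_\tau g$$

is continuous and the maximum is attained (Milchtaich 2026, Proposition A1). A maximizing split is *optimal for $g$*. At each of its posteriors, $g=\operatorname{cav}g$. A split is *efficient* if it is optimal for $u$.

Write

$$c=\operatorname{cav}u,\qquad v=c-u,\qquad F=\operatorname{cav}v,\qquad X=c+\operatorname{cav}(-u).$$

Here $v$ is the revenue from paid information alone, $F$ is the freemium revenue and $X$ is the extortion revenue. As $X$ is a concave majorant of $v$,

$$0\le v\le F\le X. \tag{1}$$

The single-cycle gain from free information is denoted $\psi=F-v$. The expected utility under full information is denoted $L$. It is the linear function that agrees with $u$ at the extreme points of $\Delta(\Omega)$, and $L\le c$.

Fix $0<\delta<1$ and put $\epsilon=1-\delta$. The game is a sequence of cycles, each with three steps.

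1. The IS chooses a free signaling scheme, possibly uninformative, and its signal is realized.
2. The IS offers another scheme at a price in $[0,\bar p]$, where $\bar p>\max u-\min u$.
3. If the IB accepts, he pays, the signal is realized and the game ends. If he refuses, the game ends with probability $\epsilon$, and otherwise a new cycle begins.

The IS's payoff is the payment. The IB's payoff is the utility of the final posterior minus the payment. The finality of a sale can be interpreted as a contract clause that forbids further disclosure. Thus, contracts are binding but threats are not.

An *equilibrium* is a subgame perfect equilibrium in which any randomization is over finitely many actions. Payoffs are bounded and the game ends at a geometric rate, so the one-shot deviation principle applies. The supremum of the IS's expected equilibrium revenues is denoted $R(\mu_0)$.

Posteriors form a martingale. Therefore, from any point with posterior $\mu$, the two expected payoffs sum to at most $c(\mu)$, and the IB secures at least $-\operatorname{cav}(-u)(\mu)$ by always refusing. In particular, $R\le X$.

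# 3 Related literature

The model and the functions $v$, $F$ and $X$ come from Milchtaich (2026), who builds on Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). He notes that the formulas for $v$ and $F$ were found independently by Lee. He considers extortion with commitment and repetition against a myopic buyer. The present paper drops both commitment and myopia.

The idea of making a threat credible by leaving its execution to chance is due to Schelling (1960). Schwarz and Sonin (2008) show that observable probabilistic threats allow a blackmailer to extract payments even when execution harms both sides. Example 1 uses this device. Shavell and Spier (2002) study threats when neither execution nor restraint can be promised.

Also closely related is bargaining with money burning or surplus destruction (Fernandez and Glazer 1991; Avery and Zemsky 1994; Busch et al. 1998), where a harmful action is sustained by the prospect of a worse equilibrium. Sections 4 and 5 use the standard methods of this area, which go back to Shaked and Sutton (1984) and Abreu (1988).

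In those models, the means of inflicting harm are given. Here the IS designs them, and each signal changes the surplus, his own fallback revenue and the threats that remain. The contribution lies in the analysis of this design problem: the formula of Theorem 1, the sharp constants of Theorem 2, and the difference between two and three states.

Gradual disclosure without commitment also appears in Hörner and Skrzypacz (2016), where it mitigates holdup, and in Che et al. (2023), where the sender's aim is persuasion. Here its role is to punish a refusal to pay.

# 4 The lowest revenue

A split $\tau$ of $\mu$ has two relevant effects,

$$\ell=u(\mu)-\mathbb E_\tau u\qquad\text{and}\qquad \beta=c(\mu)-\mathbb E_\tau c\ \ge 0. \tag{2}$$

The first is the *direct loss* to the IB, and the second is the *surplus destroyed*. To *release $\tau$ with probability $\theta$* is to use the scheme that, independently of the state, sends a signal from $\tau$ with probability $\theta$ and otherwise sends a separate, uninformative signal.

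**Proposition 1** An equilibrium exists, and the lowest equilibrium revenue is $F(\mu_0)$.

*Proof.* For every $\mu$, fix a split $\sigma_\mu$ that is optimal for $v$, and let $\beta(\mu)$ be the surplus it destroys. Let $\theta(\mu)$ be the largest number in $[0,1]$ with $\delta\theta(\mu)\beta(\mu)\le\epsilon\psi(\mu)$. Define the functions

$$b=c-F-\theta\beta,\qquad p=c-\epsilon u-\delta b=F-(\epsilon\psi-\delta\theta\beta).$$

Then $\delta F\le p\le F$, and $p=F$ wherever $\psi=0$ or $\theta<1$.

Consider the following stationary strategies. In a cycle starting at $\mu$, the IS releases $\sigma_\mu$ with probability $\theta(\mu)$. At any posterior $\nu$ reached after step 1, he offers an efficient split at price $p(\nu)$. The IB accepts an offer if and only if it gives him at least $\epsilon u(\nu)+\delta b(\nu)$.

The prescribed free signal leads only to posteriors with $p=F$, and it preserves the expectation of $F$. The payoffs at the start of the cycle are therefore $F(\mu)$ for the IS and $b(\mu)$ for the IB, which makes the IB's rule optimal. In step 2, an accepted offer yields at most $p(\nu)$ and a refused one yields $\delta F(\nu)\le p(\nu)$. In step 1, a split $\tau$ yields $\mathbb E_\tau p\le\mathbb E_\tau F\le F(\mu)$. Thus, the strategies form an equilibrium.

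Now let $m\ge0$ be the supremum, over all priors and equilibria, of the amount by which the revenue falls short of $F$. In any equilibrium, the IB's payoff from a cycle starting at $\nu$ is at most $c(\nu)-F(\nu)+m$. Suppose that the IS uses $\sigma_\mu$ at a prior $\mu$. At each resulting posterior $\nu$ we have $c-F=u$, so a refusal gives the IB at most $u(\nu)+\delta m$. He must therefore accept an efficient split at any price below $v(\nu)-\delta m$. As revenue is never negative, the IS's equilibrium revenue is at least $F(\mu)-\delta m$. Hence $m\le\delta m$, and so $m=0$. ■

# 5 Leaks

A *plan* specifies a free signaling scheme for the first cycle and, after every finite sequence of free signals, a scheme for the next cycle. It describes what the IS leaks to an IB who never buys. Let $\mu_t$ be the posterior after $t$ signals, and let $\mathbb E_t$ denote expectation conditional on these signals. Define

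$$b_t=\mathbb E_t\sum_{j\ge1}\epsilon\delta^{j-1}u(\mu_{t+j}),\qquad s_t=\mathbb E_t\,c(\mu_{t+1})-b_t. \tag{3}$$

Thus, at the start of cycle $t+1$, $b_t$ is the IB's payoff from refusing forever and $s_t$ is what is left for the IS. The plan is *credible* if, after every sequence of signals,

$$s_t\ge F(\mu_t),\qquad t\ge0. \tag{4}$$

Every continuation of a credible plan is a credible plan from the corresponding posterior.

**Proposition 2** The equilibrium revenues are exactly the numbers $s_0$ of the credible plans. They form an interval with endpoints $F(\mu_0)$ and $R(\mu_0)$.

*Proof.* Given a credible plan, let the IS follow it and, in cycle $t$, offer an efficient split at the price

$$p_t=c(\mu_t)-\epsilon u(\mu_t)-\delta b_t .$$

Let the IB accept exactly those offers that give him at least $\epsilon u(\mu_t)+\delta b_t$. If the IS uses a free scheme other than the planned one, play switches immediately to the equilibrium of Proposition 1.

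Since $b_t=\mathbb E_t[\epsilon u(\mu_{t+1})+\delta b_{t+1}]$, the payoffs at the start of cycle $t+1$ are $s_t$ and $b_t$. The IB's rule is therefore optimal. No accepted offer yields more than $p_t$. A refused one yields

$$\delta s_t\le\epsilon v(\mu_t)+\delta\big(c(\mu_t)-b_t\big)=p_t .$$

A deviation in step 1 of cycle $t+1$ yields at most $F(\mu_t)\le s_t$. This is therefore an equilibrium with revenue $s_0$.

Conversely, take an equilibrium and follow the IS's strategy along the histories in which all offers are refused. This defines a plan, with the outcomes of his randomizations included in the signals. At the start of cycle $t+1$, the IB's equilibrium payoff is at least $b_t$ and the two payoffs sum to at most $\mathbb E_t c(\mu_{t+1})$. The IS's payoff is thus at most $s_t$. By Proposition 1, it is at least $F(\mu_t)$. So the plan is credible and the revenue lies in $[F(\mu_0),s_0]$.

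It remains to obtain every number in this interval from a credible plan. The plan that uses a split optimal for $v$ and is silent afterward is credible and has $s_0=F(\mu_0)$. Two credible plans can be mixed, in any proportions, by letting the first signal also announce which of them is followed. The mixture is credible, and its $s_0$ is the corresponding average. ■

Since $R\ge F$, the inequality $R(\mu_0)\ge s_0$ holds for every plan that satisfies (4) for $t\ge1$: either the plan is credible, or $s_0<F(\mu_0)$.

It is convenient to measure the severity of a plan by

$$d_t=\epsilon F(\mu_t)-\delta b_t .$$

In terms of this variable, $p_t=(\delta c-\epsilon\psi)(\mu_t)+d_t$, and so

$$s_t=\mathbb E_t\big[(\delta c-\epsilon\psi)(\mu_{t+1})+d_{t+1}\big]. \tag{5}$$

By (3), $\epsilon s_t-\delta b_t=s_t-\delta\,\mathbb E_tc(\mu_{t+1})$. Therefore, a credible plan satisfies

$$d_t\le\epsilon s_t-\delta b_t=\mathbb E_t\big[d_{t+1}-\epsilon\psi(\mu_{t+1})\big]. \tag{6}$$

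The basic example of a plan is a *random leak* $(\tau,\theta)$ from $\mu$. In each cycle the IS releases $\tau$ with probability $\theta$, and once it has been released he is silent. After the release, $b_t=u(\mu_t)$ and $s_t=v(\mu_t)$. Before it, $b_t$ is the solution of $b=\theta\,\mathbb E_\tau u+(1-\theta)(\epsilon u(\mu)+\delta b)$. In the notation of (2), this gives

$$b_t=u(\mu)-\frac{\theta\ell}{\epsilon+\delta\theta},\qquad s_t=v(\mu)+\frac{\theta\ell}{\epsilon+\delta\theta}-\theta\beta. \tag{7}$$

# 6 Optimal credible threats

A freemium seller maximizes the expectation of $c-u$. A committed extortionist chooses the threat that maximizes the expectation of $-u$. Credible threats turn out to be governed by an intermediate objective,

$$h=\epsilon c-u=v-\delta c,\qquad H=\operatorname{cav}h .$$

The function $\delta c+H$ is a concave majorant of $v$, so it is at least $F$. Equivalently,

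$$H-h\ge\psi. \tag{8}$$

**Lemma 1** Every credible plan satisfies $d_t\le H(\mu_t)$.

*Proof.* It suffices to consider $t=0$. By (6) and $\psi\ge0$, for every $n$,

$$d_0\le\mathbb E\,d_n\le\mathbb E[\epsilon s_n-\delta b_n]=\mathbb E[\epsilon c(\mu_{n+1})-b_n].$$

The bounded martingale $(\mu_n)$ converges almost surely to a limit $\mu_\infty$ with mean $\mu_0$. By continuity and bounded convergence, the right-hand side tends to $\mathbb E\,h(\mu_\infty)$, which is at most $H(\mu_0)$. ■

**Lemma 2** Let $\sigma$ be a split of $\mu$ that is optimal for $v$. There is a credible plan from $\mu$ with $s_0=F(\mu)$ and $d_0=\mathbb E_\sigma H$.

*Proof.* Suppose first that $\sigma$ is uninformative, so that $\psi(\mu)=0$. Let $\tau$ be optimal for $h$, with $\ell$ and $\beta$ as in (2). Then

$$\ell-\epsilon\beta=H(\mu)-h(\mu)\ge0,\qquad \ell-\beta=\mathbb E_\tau v-v(\mu)\le0.$$

There is therefore some $\theta\in[0,1]$ with $(\epsilon+\delta\theta)\beta=\ell$. Consider the random leak $(\tau,\theta)$. At the posteriors of $\tau$ we have $H=h$, hence $v=F$ by (8), so (4) holds after the release. Before it, (7) gives $s_t=v(\mu)=F(\mu)$ and $b_t=u(\mu)-\theta\beta$. The plan is thus credible, and

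$$d_0=h(\mu)+\delta\theta\beta=h(\mu)+\ell-\epsilon\beta=H(\mu).$$

For general $\sigma$, we have $\psi=0$ at each of its posteriors, so the construction applies there. Combine $\sigma$ and the first signal of the appropriate random leak into a single first signal, and then continue with that leak. Condition (4) is inherited for $t\ge1$. Averaging gives $s_0=\mathbb E_\sigma F=F(\mu)$ and $d_0=\mathbb E_\sigma H$. ■

**Theorem 1** For every continuous utility function and every prior,

$$R(\mu_0)\le\operatorname{cav}\big(\delta c+H-\epsilon\psi\big)(\mu_0). \tag{9}$$

Some equilibrium attains this bound if

I. there are two states, or

II. free information is useless in a single cycle, that is, $F(\mu_0)=v(\mu_0)$.

In case II, the highest equilibrium revenue is

$$R(\mu_0)=\Big(\delta\operatorname{cav}u+\operatorname{cav}\big((1-\delta)\operatorname{cav}u-u\big)\Big)(\mu_0). \tag{10}$$

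*Proof.* Put $G=\delta c+H-\epsilon\psi$. By (5) and Lemma 1, a credible plan has $s_0\le\mathbb E\,G(\mu_1)\le\operatorname{cav}G\,(\mu_0)$. With Proposition 2, this proves (9).

In case II, the uninformative split is optimal for $v$. Let the IS be silent in the first cycle and then follow the plan of Lemma 2. By (5) and (8), $s_0=(\delta c+H)(\mu_0)\ge F(\mu_0)$, so the plan is credible. As $\delta c+H$ is a concave majorant of $G$, the bound is attained and (10) holds.

In case I, we first show that every $\mu$ has a split $\sigma$ such that

$$\sigma\text{ is optimal for }v\quad\text{and}\quad\mathbb E_\sigma H=H(\mu). \tag{11}$$

If $\psi(\mu)=0$, take the uninformative split. Otherwise, let $J$ be the maximal open interval containing $\mu$ on which $\psi>0$. Both endpoints of $J$ have $\psi=0$. On $J$ we have $F>v$ and, by (8), $H>h$. A concave envelope is affine on any interval where it strictly exceeds the original function, because optimal splits must leave that interval. So both $F$ and $H$ are affine on the closure of $J$, and the split into its endpoints satisfies (11).

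Now let the first signal be optimal for $G$. At each resulting posterior, continue with the plan that Lemma 2 provides for a split satisfying (11). Then $d_1=H(\mu_1)$, and (5) gives $s_0=\operatorname{cav}G\,(\mu_0)$. By (9), this is at least $F(\mu_0)$, so the plan is credible. ■

Formula (10) becomes the freemium revenue at $\delta=0$ and the extortion revenue at $\delta=1$. In Example 1 it equals $\max\{1,2\delta\}$, which is $3/2$ for $\delta=3/4$.

Outside cases I and II, the inequality (9) can be strict, as the Appendix shows. There $R$ is characterized by Proposition 2, but no closed formula is obtained.

# 7 When is the threat beneficial?

Say that the IS *can gain from free information* if some equilibrium revenue exceeds $v(\mu_0)$. In a single cycle, a gain requires a signal whose direct loss to the IB exceeds the surplus it destroys. The chance of another cycle lowers this threshold.

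**Corollary** For any number of states, the IS can gain from free information if and only if some split of the prior has

$$\ell>(1-\delta)\beta .$$

A prior with this property exists if and only if $u$ is not convex.

*Proof.* The condition says that $H(\mu_0)>h(\mu_0)$, or equivalently, $(\delta c+H)(\mu_0)>v(\mu_0)$. It is necessary by (9). It is sufficient by (10) if $\psi(\mu_0)=0$, and by Proposition 1 if $\psi(\mu_0)>0$.

The condition fails at all priors if and only if $h$ is concave. This is so if $u$ is convex. Conversely, suppose that $h$ is concave. It equals $-\delta L$ at the extreme points, so $h\ge-\delta L$. At any posterior with $u=c$ we have $h=-\delta u$, and hence $u\le L$. Efficient splits use only such posteriors, so $c=L$. Therefore, $u=\epsilon L-h$ is convex. ■

Milchtaich (2026, Section 11.1) shows that nonconvexity characterizes the buyers who are vulnerable, at some prior, to a committed extortionist. By the corollary, any positive chance of another cycle makes all of these buyers vulnerable at some prior without commitment.

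# 8 How much does commitment matter?

The next result compares $R$ with the extortion revenue. It covers all priors, including those where Theorem 1 gives only a bound.

**Theorem 2** For every continuous utility function and every prior,

$$R(\mu_0)\ge\frac{\delta}{2-\delta}\,X(\mu_0)\qquad\text{if }|\Omega|=2, \tag{12}$$

$$R(\mu_0)\ge\frac{\delta}{\big(\delta+\sqrt{(1-\delta)(2-\delta)}\big)^2}\,X(\mu_0)\qquad\text{if }|\Omega|\ge3. \tag{13}$$

For every $0<\delta<1$ and every $|\Omega|\ge2$, the relevant constant cannot be increased, even if $u$ is required to be piecewise linear.

*Proof.* Functions without an argument are evaluated at $\mu_0$. Let $\sigma$ be optimal for $v$. Consider the plan that is silent in the first cycle and then follows Lemma 2. It satisfies (4) for $t\ge1$, so (5) gives $R\ge\delta c-\epsilon\psi+\mathbb E_\sigma H$. Since $\psi\le F\le R$,

$$(1+\epsilon)R\ge\delta c+\mathbb E_\sigma H. \tag{14}$$

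Also, $h=\epsilon v-\delta u\ge-\delta u$ at every posterior, and therefore $H\ge\delta\operatorname{cav}(-u)\ge-\delta L$ at every posterior.

With two states, choose $\sigma$ as in (11). The right-hand side of (14) is then at least $\delta X$, which proves (12).

With any number of states, (14) and the linearity of $L$ give

$$(1+\epsilon)R\ge\delta(c-L). \tag{15}$$

Let $\tau$ be optimal for $-u$. Its direct loss is $\ell=X-v$, and the surplus it destroys is $\beta\le c-L$. Consider a random leak $(\tau,\theta)$ with $0<\theta\le1$. At the posteriors of $\tau$ we have $X=v$, hence $F=v$ by (1), so (4) holds after the release. Before the release, $s_t=s_0$. Therefore, either the plan is credible or $s_0<F$, and in both cases $R\ge s_0$. By (7), (15) and $\theta\le\epsilon+\delta\theta$,

$$R\ \ge\ v+\frac{\theta(X-v)}{\epsilon+\delta\theta}-\theta(c-L)\ \ge\ \frac{\theta X}{\epsilon+\delta\theta}-\frac{\theta(1+\epsilon)}{\delta}R .$$

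Rearranging gives

$$\delta X\le\Big(\delta+\frac{\epsilon}{\theta}\Big)\big(\delta+\theta(1+\epsilon)\big)R .$$

The choice $\theta=\sqrt{\epsilon/(1+\epsilon)}$ yields (13).

The last assertion of the theorem is proved in the Appendix. ■

Both constants tend to $1$ as $\delta\to1$. The interval of equilibrium revenues therefore converges to $[F(\mu_0),X(\mu_0)]$. Freemium and extortion are, in the limit, the worst and best outcomes for the IS of a single game.

The worst-case speed of convergence depends on the number of states. At $\delta=0.99$, the constant is about $0.98$ with two states and about $0.83$ with three or more. The reason is (11). With two states, the optimal freemium signal can be chosen so that it uses up none of the threat. With three states, the freemium signal and the harmful signal may be incompatible, and sending the former may destroy the latter.

# 9 Variation: sales that are not final

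Suppose that a new cycle begins with probability $\delta$ after an acceptance too, and that payments accumulate. Milchtaich (2026, Section 11.2) shows that unlimited repetition can extract unbounded revenue from a myopic buyer. With a rational buyer, the revenue never exceeds $X(\mu_0)$, whatever $\delta$ is. Under the condition below, extortion remains credible in the limit, but the freemium revenue is no longer guaranteed.

**Proposition 3** If sales are not final, no equilibrium revenue exceeds $\operatorname{cav}(\epsilon v+\delta X)(\mu_0)$. If

$$\epsilon v\le\delta(c-L)\quad\text{at every posterior}, \tag{16}$$

then every number between $0$ and this bound is an equilibrium revenue.

*Proof.* Put $a=-\operatorname{cav}(-u)\le L$. After the first free signal, the IB secures $\epsilon u+\delta a$ by always refusing, and the total payoff is at most $c$. The difference is $\epsilon v+\delta X$, which proves the bound.

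Assume (16), and define two modes of play. In every cycle of the *reward* mode, the IS gives away a split optimal for $u$. In the *punishment* mode, he gives away one optimal for $-u$. In both modes, he then offers an uninformative scheme at price $0$. After this offer the mode is unchanged, whatever the free scheme and the IB's response were. The IB refuses any other offer. Refusal of such an offer leads to the reward mode, and acceptance to the punishment mode.

The IB's payoff at the start of a cycle is $c$ in the reward mode and $a$ in the punishment mode. Refusing a deviant offer thus gives him $\epsilon u+\delta c$, and accepting it gives at most $\epsilon c+\delta L$. By (16), refusal is optimal. The IS earns zero whatever he does. Hence both modes are equilibria.

Now fix $\alpha\in[0,1]$. In the first cycle, let the IS use a free split optimal for $\epsilon v+\delta X$ and then offer an efficient split at the price $\alpha(\epsilon v+\delta X)(\mu_1)$. Acceptance leads to the reward mode and refusal to the punishment mode. Any deviation by the IS is handled by the rules of the reward mode and earns him zero. Acceptance gives the IB at least $c-\epsilon v-\delta X=\epsilon u+\delta a$, his payoff from refusal. This is therefore an equilibrium, and its revenue is $\alpha$ times the bound. ■

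Condition (16) holds, for instance, whenever $\delta\ge1/2$ and $u\ge L$, as in Example 1.

# Appendix: The worst case

This appendix constructs a three-state utility function for which no equilibrium improves on freemium, although extortion with commitment does.

Put $\kappa=1+\epsilon$. Let $k^*=2(\sqrt{\epsilon\kappa}-\epsilon)$, which lies in $(0,1)$ and is the positive root of $k^2=4\epsilon(1-k)$. Fix $0<k<k^*$. Write a posterior as $(x,y,z)$ and define

$$A=\min\{y,z\},\quad B=\min\{x,z\},\quad N=\min\{x+y,z\},\quad P=A+B-N .$$

The first three functions are concave. Since $\max\{A,B\}\le N\le A+B$, we have $0\le P\le B$. Define

$$\hat c=\frac1\delta\min\{\kappa x,\ \kappa z,\ z+\epsilon y\},\qquad \hat F=(1-k)B+kN,$$

$$\hat v=\min\Big\{\hat F-P,\ \ \hat F-\frac{\delta\hat c-B}{\epsilon},\ \ \delta\hat c+kA\Big\},\qquad u=\hat c-\hat v .$$

The function $u$ is continuous and piecewise linear. From $\hat F\ge B\ge P\ge0$ and $\delta\hat c\le\kappa B$ it follows that $0\le\hat v\le\hat F$.

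All these functions are homogeneous of degree one, so they can be evaluated at nonnegative vectors that are not normalized. A split is then a presentation of a vector as a sum of nonnegative vectors. All the functions vanish at the extreme points, and some other values are as follows.

| | $\delta\hat c$ | $\hat F$ | $\hat v$ |
|---|---|---|---|
| $(1,1,1)$ | $\kappa$ | $1$ | $0$ |
| $(1,0,\kappa)$ | $\kappa$ | $1$ | $0$ |
| $(1,0,1)$ | $1$ | $1$ | $1$ |
| $(0,1,1)$ | $0$ | $k$ | $k$ |

**Proposition A1** For this utility function, $c=\hat c$ and $R=F=\hat F$ at every prior.

*Proof.* The function $\hat c$ is a concave majorant of $u$. Split $(x,y,z)$ into $\alpha(1,1,1)$, $\alpha'(1,0,\kappa)$ and multiples of the extreme points, where

$$\alpha=\min\{x,y,z\},\qquad\alpha'=\min\{x-\alpha,\ (z-\alpha)/\kappa\}.$$

The expected utility is $\kappa(\alpha+\alpha')/\delta=\min\{\kappa x,z+\epsilon\alpha\}/\delta$. This equals $\hat c$, because $z+\epsilon x\ge\kappa\min\{x,z\}$. Thus $c=\hat c$ and $v=\hat v$.

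Similarly, $\hat F$ is a concave majorant of $v$. It is attained by the split into $B\cdot(1,0,1)$, $(N-B)\cdot(0,1,1)$ and multiples of the extreme points. Thus $F=\hat F$. The three terms in the definition of $\hat v$, together with the concavity of $A$, now give

$$\psi\ge P,\qquad\delta c-\epsilon\psi\le B,\qquad H\le kA. \tag{17}$$

Let $\xi$ be the largest number in $[0,k]$ such that every credible plan, from every prior, satisfies

$$d_0\le(kA-\xi P)(\mu_0). \tag{18}$$

It exists because the set of such numbers is closed and, by Lemma 1 and (17), contains $0$.

Take any credible plan. Write $A_0=A(\mu_0)$ and $A_1=\mathbb E\,A(\mu_1)$, and similarly for $B$, $N$ and $P$. By concavity, $A_1\le A_0$, $B_1\le B_0$ and $N_1\le N_0$. Apply (18) to the continuations of the plan after the first signal. By (6) and (17),

$$d_0\le kA_1-(\xi+\epsilon)P_1. \tag{19}$$

By (4), (5) and (17),

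$$(1-k)B_0+kN_0\le s_0\le B_1+kA_1-\xi P_1=(1-k)B_1+kN_1+(k-\xi)P_1. \tag{20}$$

It follows from (20) that $(1-k)(B_0-B_1)\le(k-\xi)P_1$. Therefore,

$$P_0\le P_1+(A_0-A_1)+(B_0-B_1)\le(A_0-A_1)+\frac{1-\xi}{1-k}P_1 .$$

Put

$$\xi'=\min\Big\{k,\ \frac{(\xi+\epsilon)(1-k)}{1-\xi}\Big\}.$$

Then $\xi'P_0\le k(A_0-A_1)+(\xi+\epsilon)P_1$. Combined with (19), this shows that (18) holds with $\xi'$ in place of $\xi$. By maximality, $\xi'\le\xi$. However,

$$(\xi+\epsilon)(1-k)-\xi(1-\xi)=\xi^2-k\xi+\epsilon(1-k)>0,$$

because $k^2<4\epsilon(1-k)$. The second term in the definition of $\xi'$ therefore exceeds $\xi$, and so $\xi=k$. Now (20) gives $s_0\le F(\mu_0)$ for every credible plan. By Proposition 2, $R=F$. ■

Consider the uniform prior. Revealing whether the first state is the true one shows that $\operatorname{cav}(-u)\ge k/3$ there. By Proposition A1 and the table,

$$\frac XR\ge\frac\kappa\delta+k .$$

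As $k\to k^*$, the right-hand side tends to

$$\frac{\kappa-2\delta\epsilon+2\delta\sqrt{\epsilon\kappa}}{\delta}=\frac{(\delta+\sqrt{\epsilon\kappa})^2}{\delta},$$

where the equality uses $\kappa-2\delta\epsilon=\delta^2+\epsilon\kappa$. So the constant in (13) cannot be increased with three states. The same holds with more states: place the example on a face of the simplex and extend $u$ piecewise linearly. A posterior that starts in a face never leaves it.

For two states, restrict $u$ to the edge $y=0$ and take the prior proportional to $(1,0,\kappa)$. There $X/R\ge c/R=\kappa/\delta$, so (12) holds with equality. This completes the proof of Theorem 2.

**Remark** At the uniform prior, $H\ge k/3$. The right-hand side of (9) is therefore at least $(1+k)/3$, whereas $R=1/3$. Thus, part I of Theorem 1 does not extend to three states.
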